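\documentclass[10pt, twocolumn, twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\Hhat{\widehat{H}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Fbar{\overline{F}}

\begin{document}

\title{Social Learning with Symmetric Fusion: \\ A Short Proof by Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rhim and Goyal showed that agents with conditionally independent and identically distributed signals, whose votes are fused by an $L$-out-of-$N$ rule, have the same optimal thresholds under public and secret voting.
They assumed that identical thresholds are optimal in secret voting and that publicity does not change the first agent's threshold.
We prove their theorem in two short steps from the likelihood ratio of one order statistic, with no first-order conditions and no separate two-agent case.
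We then show that the assumption on the first agent, which they checked numerically, is unnecessary: if identical thresholds are optimal for two agents at every prior, then they are optimal for every team, even when votes are public.
For Gaussian and exponential signals the theorem is therefore unconditional.
An example shows that it cannot be unconditional for all signals.
\end{abstract}

\section{Introduction}

Three engineers, Alexis, Britta, and Carol, each take a noisy reading of the strain in a bridge.
The bridge will be closed if at least two of them vote to close it.
If they agree on one alarm level, then the bridge is closed exactly when the median reading exceeds that level.
Choosing the level is thus a textbook detection problem with a single observation, the median.

Now let Alexis announce her vote first.
If she votes to close, then the larger of the two other readings decides the matter; otherwise the smaller one does.
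Again there is a single observation.
Combined with Alexis's vote, its likelihood ratio agrees with that of the median at the level Alexis used.
So if she used the best level for the median, that level is still the best one for Britta and Carol to share.

This argument works for any team size and any quota, and it proves the main theorem of Rhim and Goyal~\cite[Theorems~1 and~2, Corollary~3]{RG}, whose names for the agents we borrow.
Like their theorem, it takes for granted that Alexis has no reason to change her level when she knows that she will be heard.
We also prove that she has none.

\subsection{Relations to Previous Work}

The proof in~\cite{RG}, which continues~\cite{RG13}, treats two agents separately and then inducts.
The inductive step imports an optimality equation for an individual threshold, expands the Bayes risk according to the first vote, derives an equation for each resulting subproblem, and compares the three equations.
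The cancellation of the belief update against the change of fusion rule comes from that work, and so does the recursion on the first vote.
Here the two-agent case, the optimality equations, and the expansion are replaced by one monotone likelihood ratio.
This also covers two points left implicit in~\cite{RG}: an optimality equation has at most one solution, and it may have none.

The ingredients are known in voting theory.
Dekel and Piccione~\cite{DP} showed, by conditioning on being pivotal, that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting.
An equilibrium excludes only deviations by a single agent, so it need not be a team optimum.
The function $\Phi$ below is the one with which Duggan and Martinelli~\cite{DM} characterize the unique symmetric equilibrium.
Unimodality of the risk in a common threshold is studied in~\cite{ZVW}.
Di Tillio, Ottaviani, and S{\o}rensen~\cite{DOS} treat a jury as the observer of one order statistic in order to compare jury sizes.

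The two monotonicity conditions in Section~\ref{sec:First} are the increasing hazard ratio and failure ratio properties, which Herrera and H\"orner~\cite{HH} use to characterize the absence of cascades.
A hazard ratio condition also appears in the treatment of unanimity in~\cite{DM}.
Irving and Tsitsiklis~\cite{IT} proved that two Gaussian sensors lose nothing by using the same rule.
We know of no earlier proof that the assumption on the first agent can be removed.
None of our proofs relies on a result from these papers.

\subsection{Outline}

Section~\ref{sec:Problem} states the model and the assumptions of~\cite{RG}.
Section~\ref{sec:Identical} contains the complete short proof.
Section~\ref{sec:First} goes further and removes the assumption on the first agent.
Section~\ref{sec:Conclusion} shows by examples that the remaining restrictions cannot be dropped.

\section{Problem Statement}
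\label{sec:Problem}

Given $H=h\in\{0,1\}$, the private signals $Y_1,\ldots,Y_N$ are independent, with density $f_h$ and distribution function $F_h$.
We write $\Fbar_h=1-F_h$, and $\P_h$ and $\E_h$ for probability and expectation given $H=h$.
The signals lie in a possibly unbounded interval $(a,b)$, on which both densities are positive and $\ell=f_1/f_0$ is strictly increasing.
We do not require $\ell$ to be continuous or unbounded.

As in~\cite{RG}, an agent votes $1$ when her signal exceeds a threshold in $[a,b]$, and the team decides $\Hhat=1$ when at least $L$ agents vote $1$.
In \emph{secret voting} each agent has one threshold.
In \emph{public voting} the agents act in order, starting with Alexis, and each threshold may depend on the earlier votes.
The \emph{constant strategy} $s$, in which everyone always uses $s$, is available in both cases.

Let $p_0,p_1$ be the prior probabilities and $c_{10},c_{01}$ the costs of a false alarm and a miss, all positive.
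Up to a constant factor, the Bayes risk is
\begin{equation}
    R=\P_0\{\Hhat=1\}+w\,\P_1\{\Hhat=0\},\qquad w=\frac{c_{01}p_1}{c_{10}p_0}.
\end{equation}
We call its minimization the \emph{problem} $(N,L,w)$.
Optimal strategies exist by compactness.

Votes $1$ and $0$ cast with threshold $t$ have likelihood ratios
\begin{align*}
    u(t)&=\Fbar_1(t)/\Fbar_0(t)=\E_0[\ell(Y)\mid Y>t],\\
    d(t)&=F_1(t)/F_0(t)=\E_0[\ell(Y)\mid Y\le t].
\end{align*}
These are continuous and strictly increasing on $[a,b)$ and $(a,b]$, respectively, and $d<\ell<u$ on $(a,b)$.

Call a history of votes \emph{open} if it has positive probability and does not yet determine $\Hhat$.
If Alexis uses $t$ and her vote is open, then the part of $R$ incurred after that vote is a positive multiple of the risk in the \emph{remaining problem}
\begin{equation}
    \begin{array}{ll}
    (N-1,\,L-1,\,w\,u(t)) & \mbox{after vote $1$},\\
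    (N-1,\,L,\,w\,d(t)) & \mbox{after vote $0$}.
    \end{array}
    \label{eq:remaining}
\end{equation}
In public voting the two continuations are chosen separately.
Hence a strategy is best for a given $t$ exactly when it is optimal in each remaining problem.

The theorem of~\cite{RG} has two assumptions.
\begin{itemize}
    \item[(I)] Some constant strategy $\lambda^\ast$ is optimal in secret voting.
    \item[(A)] In some optimal public strategy, Alexis uses $\lambda^\ast$.
\end{itemize}
The first is the standing assumption of~\cite[Section~III]{RG}, and the second is written there as $\rho_1^\ast=\lambda_1^\ast$.
The induction in~\cite{RG} applies them to smaller teams with updated priors, so they are assumptions on the family of problems $(N,L,w)$.
Section~\ref{sec:Identical} uses them for the same problems as that induction.

\section{Identical Agents}
\label{sec:Identical}

\subsection{Complete Public Signals}

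A strictly increasing function $\Phi$ on $(a,b)$ has a unique \emph{crossing point} $\lambda\in[a,b]$, with $\Phi<1$ to its left and $\Phi>1$ to its right.
It is characterized by $\Phi(\lambda-)\le1\le\Phi(\lambda+)$, where the undefined limit is omitted at an endpoint.

\begin{lemma}
    \label{lem:order}
    In the problem $(N,L,w)$, let $\lambda$ be the crossing point of the strictly increasing function
    \begin{equation}
        \Phi(s)=w\,\ell(s)\,u(s)^{L-1}d(s)^{N-L}.
        \label{eq:Phi}
    \end{equation}
    The risk of the constant strategy $s$ strictly decreases on $[a,\lambda]$ and strictly increases on $[\lambda,b]$.
    In particular, $\lambda^\ast=\lambda$ under~(I).
\end{lemma}

\begin{IEEEproof}
    The team decides $1$ exactly when the $L$th largest signal exceeds $s$.
    That signal has density $g_h=N\binom{N-1}{L-1}f_h\Fbar_h^{\,L-1}F_h^{N-L}$, so $wg_1=\Phi g_0$.
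    The risk is therefore $\int_s^b g_0+w\int_a^s g_1=1+\int_a^s(\Phi-1)g_0$.
\end{IEEEproof}

\begin{theorem}[Rhim and Goyal]
    \label{thm:main}
    Assume (I) and (A).
    For every $N$, $L$, and $w$, the constant strategy $\lambda^\ast$ is optimal in public voting.
    If (A) holds with ``every'' in place of ``some,'' then every optimal public strategy uses $\lambda^\ast$ after every open history.
\end{theorem}

\begin{IEEEproof}
    We induct on $N$; the case $N=1$ is Lemma~\ref{lem:order}.
    The functions~\eqref{eq:Phi} of the remaining problems~\eqref{eq:remaining} are
    \begin{equation}
        \Phi_1(s)=\Phi(s)\,\frac{u(t)}{u(s)},\qquad
        \Phi_0(s)=\Phi(s)\,\frac{d(t)}{d(s)}.
        \label{eq:freeze}
    \end{equation}
    By (A), an optimal strategy has $t=\lambda$.
    For an open vote $v$, the fraction in~\eqref{eq:freeze} tends to $1$ as $s\to\lambda$, so $\Phi_v$ also has crossing point $\lambda$.
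    By induction, the constant strategy $\lambda$ is an optimal continuation.
    Under the stronger form of (A), this applies to every optimal strategy, and by induction no optimal continuation departs from $\lambda$ after an open history.
\end{IEEEproof}

\subsection{Incomplete Public Signals}

The extension in~\cite[Corollary~4]{RG} follows by the same inclusion of strategy sets as there.

\begin{corollary}
    Theorem~\ref{thm:main} remains true when each agent sees only a subset of the earlier votes.
\end{corollary}

\begin{IEEEproof}
    The available strategies are public strategies, and they include the optimal public strategy $\lambda^\ast$.
\end{IEEEproof}

\section{The First Agent's Threshold}
\label{sec:First}

In~\cite{RG}, assumption (A) is derived from (I) for $N\le2$ and checked numerically for $N\le9$.
We now show that the two-agent case of (I) implies both assumptions for all teams.

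\subsection{Reduction to Two Agents}

\begin{theorem}
    \label{thm:two}
    For given $f_0$ and $f_1$, the following are equivalent.
    \begin{itemize}
        \item[(i)] Assumption (I) holds for $N=2$, both values of $L$, and every $w>0$.
        \item[(ii)] The ratios $\ell/u$ and $\ell/d$ are nondecreasing.
        \item[(iii)] In every problem $(N,L,w)$, the constant strategy $\lambda$ is optimal in public voting, and hence in secret voting.
    \end{itemize}
\end{theorem}

\begin{IEEEproof}
    Clearly (iii) implies (i).

    \emph{(i) implies (ii).}
    Fix $s\in(a,b)$ and take $N=L=2$ and $w=1/(\ell(s)u(s))$, so that $\lambda=s$.
    By (i) and Lemma~\ref{lem:order}, the pair $(x,y)=(s,s)$ minimizes $\Fbar_0(x)\Fbar_0(y)-w\Fbar_1(x)\Fbar_1(y)$.
    Therefore
    \[
        \Fbar_0(x)\Fbar_0(y)=\Fbar_0(s)^2
        \ \Rightarrow\
        \Fbar_1(x)\Fbar_1(y)\le\Fbar_1(s)^2 .
    \]
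    Since $s$ is arbitrary, $\log\Fbar_1$ is a midpoint concave function of $\log\Fbar_0$.
    It is continuous, hence concave.
    Its one-sided slopes are $\ell(t\pm)/u(t)$, and $\log\Fbar_0(t)$ decreases in $t$, so $\ell/u$ is nondecreasing.
    In the same way, $L=1$ and $w=1/(\ell(s)d(s))$ show that $\log F_1$ is convex in $\log F_0$, so $\ell/d$ is nondecreasing.

    \emph{(ii) implies (iii).}
    We induct on $N$; the case $N=1$ is Lemma~\ref{lem:order}.
    For $N\ge2$, let $V(t)$ be the least public risk when Alexis uses $t$.
    By induction, it is attained when the others answer vote $v$ with the constant strategy $t_v$, the crossing point of $\Phi_v$ in~\eqref{eq:freeze}.
    At most one vote is not open; for such a vote we put $t_v=t_{1-v}$.
    We saw above that $t=\lambda$ gives $t_0=t_1=\lambda$.
    It therefore suffices to show that $\lambda$ minimizes $V$.

    We will show that $V$ is nondecreasing on $[\lambda,b]$.
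    The claim for $[a,\lambda]$ then follows by negating the signals and exchanging the labels $0$ and $1$.
    This relabeling gives the problem $(N,N-L+1,1/w)$, turns $\Phi(s)$ into $1/\Phi(-s)$, and exchanges the two conditions in~(ii).

    Fix $t\in(\lambda,b)$.
    Let $r_v(s)$ be the false alarm probability plus $w\ell(t)$ times the miss probability when Alexis's vote is fixed at $v$ and the others use $s$.
    Up to a factor, this is the risk given $Y_1=t$.
    For almost every $t$,
    \begin{equation}
        V'(t)=f_0(t)\,\bigl[r_0(t_0)-r_1(t_1)\bigr].
        \label{eq:envelope}
    \end{equation}
    This is the usual envelope argument (cf.~\cite{MS}).
    Moving Alexis's threshold across an interval $J$ changes any risk, and hence $V$, by at most $\int_J(f_0+wf_1)$, so $V$ is absolutely continuous.
    With $t_0$ and $t_1$ held fixed, the risk as a function of her threshold lies above $V$ and touches it at $t$.
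    The two derivatives thus agree wherever $V'$ exists and $F_h'=f_h$ for both $h$, which gives~\eqref{eq:envelope}.

    With $m=\min(t_0,t_1)$, it remains to prove
    \begin{equation}
        r_1(t_1)\le r_1(m)\le r_0(m)\le r_0(t_0).
        \label{eq:chain}
    \end{equation}
    Put $\Psi(s)=\Phi(s)\ell(t)/\ell(s)$.
    For each open vote $v$ we have $\Phi_v(t-)=\Phi(t-)>1$, so $t_v<t$.
    Also, (ii) and~\eqref{eq:freeze} give $\Psi(s)\ge\Phi_v(s)$ for $s<t$.
    Hence
    \begin{equation}
        \Psi>1\quad\mbox{on }(m,t).
        \label{eq:Psi}
    \end{equation}

    Alexis's vote matters only on the event $B_s$ that exactly $L-1$ of the other signals exceed $s$.
    Thus
    \[
        r_0(s)-r_1(s)=\P_0(B_s)\,\bigl(\Psi(s)-1\bigr).
    \]
    By~\eqref{eq:Psi}, letting $s\downarrow m$ gives the middle inequality of~\eqref{eq:chain}.

    The outer inequalities are trivial unless both votes are open.
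    In that case, apply Lemma~\ref{lem:order} with weight $w\ell(t)$.
    For $r_1$, the function~\eqref{eq:Phi} is $\Phi_1(s)\ell(t)/u(t)$, which is below $1$ for $s<t_1$.
    So $r_1$ decreases on $[m,t_1]$.
    For $r_0$, it is $\Psi(s)\ell(s)/d(s)$, which is above $1$ on $(m,t)$ by~\eqref{eq:Psi}.
    So $r_0$ increases on $[m,t_0]$.
    This proves~\eqref{eq:chain}.
\end{IEEEproof}

\subsection{Gaussian and Exponential Signals}

The numerical evidence for (I) in~\cite{RG} concerns Gaussian and exponential likelihoods with $N\le7$.
Both families can now be settled for all $N$.

\begin{corollary}
    Let $f_0$ and $f_1$ be Gaussian with equal variances, or both exponential, with the larger mean under $H=1$.
    In every problem $(N,L,w)$, the constant strategy $\lambda$ is optimal in both public and secret voting.
    In the Gaussian case, every optimal strategy uses $\lambda$ after every open history.
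\end{corollary}

\begin{IEEEproof}
    For exponential rates $\theta_0>\theta_1$, the ratio $\ell/u$ is constant.
    The ratio $\ell/d$ is proportional to $(e^{\theta_0t}-1)/(e^{\theta_1t}-1)$, which increases.
    So (ii) holds.

    For Gaussian signals, normalize the variance to $1$ and the means to $0$ and $\mu>0$.
    Then $u(t)/\ell(t)$ and $d(t)/\ell(t)$ both have the form $\E[e^{\mu X}]$, where $X$ has density proportional to $e^{-x^2/2-tx}$ on $x>0$ and on $x<0$, respectively.
    The derivative in $t$ is $-\mathrm{Cov}(X,e^{\mu X})<0$, so (ii) holds strictly.
    Moreover, each $\Phi_v$ for an open vote is continuous and tends to $0$ at $-\infty$.
    In the preceding proof, $m$ is therefore finite, and $\Psi(m)>\Phi_v(m)=1$ for an open vote $v$ with $t_v=m$.
    The middle inequality of~\eqref{eq:chain} is then strict.
    By symmetry, $\lambda$ is the only minimizer of $V$, and the second part of Theorem~\ref{thm:main} applies.
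\end{IEEEproof}

Uniqueness can fail for exponential signals: when $L=N$, the secret risk depends only on the sum of the thresholds.
This is why we stated (I) and (A) with ``some.''

\section{Conclusion}
\label{sec:Conclusion}

\subsection{Summary and Interpretation of Results}

A team with a common threshold tests one order statistic, whose weighted likelihood ratio is the product~\eqref{eq:Phi}.
A public vote replaces one factor of the product by its value at the voter's threshold.
If that threshold is the crossing point, then the crossing point does not move.
This is the whole proof of the theorem of Rhim and Goyal.
Theorem~\ref{thm:two} adds that if two agents never gain from unequal thresholds, then no team gains from unequal or history-dependent ones.

\subsection{Limitations and Possible Extensions}

\emph{Identically distributed signals do not suffice:}
Let $f_0$ take the values $0.5$, $0.49$, $0.01$ and $f_1$ the values $0$, $0.9$, $0.1$ on the three unit intervals of $(0,3)$.
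In the problem $(3,2,1/4)$, the team maximizes
\[
    G=\tfrac14-R=\tfrac14\P_1\{\Hhat=1\}-\P_0\{\Hhat=1\}.
\]
In secret voting, $G$ is affine in each threshold between consecutive integers, so integer thresholds suffice.
If two of them are at most $1$, then $\P_0\{\Hhat=1\}\ge1/4$ and $G\le0$.
Otherwise two are at least $2$, and if one of these is $3$, then $\P_1\{\Hhat=1\}\le0.1$ and $G\le0.025$.
The remaining triples $(0,2,2)$, $(1,2,2)$, and $(2,2,2)$ give $G=0.0276$, $G=0.0375$, and $G<0.007$.

In public voting, let Alexis use threshold $1$, and let the others use $2$ if she votes $1$ and $3$ if she votes $0$.
This gives $G=0.03755$, which beats every secret strategy.
Replacing $f_1(y)$ by $(1-\varepsilon)f_1(y)+\varepsilon yf_0(y)/\E_0[Y]$ makes $\ell$ positive and strictly increasing, and changes every risk by at most $3\varepsilon/4$.
For small $\varepsilon$, public voting is therefore strictly better within the model of Section~\ref{sec:Problem}.

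\emph{The direction of the votes matters:}
The model of~\cite{RG} has each agent vote $1$ on high signals, and this is a real restriction.
Take $f_0(y)=1$ and $f_1(y)=2y$ on $(0,1)$.
Then $u(t)=1+t$ and $d(t)=t$, so (ii) holds.
In the problem $(3,2,1/4)$ we have $\Phi<1$ throughout, so the optimal risk is $1/4$.

Now let Alexis vote $0$ exactly when $Y_1>s$.
After her $0$ the others use $s$, and after her $1$ they both vote $0$.
The team decides $1$ exactly when all three signals exceed $s$, and its risk is
\[
    \tfrac14+(1-s)^3\bigl(1-\tfrac14(1+s)^3\bigr),
\]
which is below $1/4$ at $s=3/4$.
Public votes used as a code can thus imitate a different fusion rule.
We have not determined the optimal strategies in that larger class.

\end{document}
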